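\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\title{A Simpler Proof of Xie's Compress-and-Forward Relay Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compress-and-forward theorem of (Xie, 2009) gives a rate that is achievable with no constraint on the relay's compression, and a condition under which the compression can also be recovered. We give a short proof of both statements for memoryless relay channels with finite alphabets. In our code, one exponential race takes the place of the compression codebook, the bins and the relay's channel codebook. The error probability is bounded by three likelihood ratios, one for each inequality in the theorem, and the law of large numbers finishes the proof. No covering, packing or Markov lemma is used, and there is no auxiliary rate to eliminate. The argument extends to Xie's two theorems on multiple relays.
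\end{abstract}

\section{Introduction}

In the relay channel of van der Meulen \cite{van71}, drawn in Fig.~\ref{fig1}, a source reaches a destination with the assistance of a third node. Compress-and-forward, due to Cover and El Gamal \cite{covelg79}, lets this node assist without learning the message: it describes its observation $Y_1$ by a compressed version $\hat Y_1$. Their destination recovers $\hat Y_1$ first and the message afterwards. This achieves every $R<I(X;\hat Y_1,Y|X_1)$, provided that $I(X_1;Y)>I(Y_1;\hat Y_1|X_1,Y)$.

\begin{figure}[hbt]
\centering
\begin{picture}(220,68)
\put(20,10){\makebox(0,0){$X$}}
\put(110,57){\makebox(0,0){$Y_1:X_1$}}
\put(200,10){\makebox(0,0){$Y$}}
\put(32,16){\vector(2,1){60}}
\put(128,46){\vector(2,-1){60}}
\put(32,10){\vector(1,0){156}}
\end{picture}
\caption{Source, relay and destination.}
\label{fig1}
\end{figure}

Xie \cite{xie09} observed that joint decoding removes the proviso. Every rate
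\begin{equation}
\label{rate}
R<I(X;\hat Y_1,Y|X_1)-\max\{0,I(Y_1;\hat Y_1|X_1,Y)-I(X_1;Y)\}
\end{equation}
is achievable, and $\hat Y_1$ can be recovered along with the message when
\begin{equation}
\label{decodable}
I(X_1;Y)>I(Y_1;\hat Y_1|X_1,Y,X).
\end{equation}

The note \cite{xie09} describes the decoder but contains no error analysis. Proofs of \eqref{rate} can be found in \cite{elgkim11,wuxie13,lim11}. The rate also follows from the theorem of \cite{covelg79} after a change of $\hat Y_1$ \cite{emz06}. The simplest proof of both statements that we know is the one of Kramer and Hou \cite{krahou11} and Zhong and Vu \cite{zhovu11}, which avoids binning. As written out in \cite{zhovu11}, it has three codebooks and five error events. It invokes the covering lemma, the conditional typicality lemma and joint typicality estimates, and then eliminates the rate of the compression codebook.

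In this paper we do without these tools. Each pair (compressed word, next relay input) is given an exponential random variable, called its clock, and the relay selects a pair by a race among the clocks. All the signals are then exactly i.i.d., so there is no covering failure and no typicality to be established. The destination maximizes a likelihood ratio divided by the clock. Summing over its wrong choices amounts to summing a probability distribution, so there is nothing to count either. The only lemma is a short computation with the exponential density.

The race is the finite case of the Poisson functional representation of Li and El Gamal \cite{lielg18}, and our lemma is a pairwise form of the Poisson matching lemma of Li and Anantharam \cite{liana21}. The closest use of these ideas is by Liu and Li \cite{liuli24}. For one-shot relay channels, they race over the same kind of pair and obtain the first two of our three ratios, up to a logarithmic factor, by means of the generalized matching lemma and a refinement lemma. They do not treat the causal relay channel. Sampling the compression together with the next input also appears in \cite{yag14}. Decoding from two consecutive blocks, and the separate treatment of the case where \eqref{decodable} fails, are as in \cite{krahou11}. What we add is the decoding rule, its direct analysis, and the resulting proof for the causal channel.

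We prove the achievability and decodability statements of \cite{xie09} under the hypotheses given there, with the same decoding delay of one block. The random code is not that of \cite{covelg79}; the simplification comes from changing it. Section~\ref{single} is a complete proof for one relay, and Section~\ref{multi} treats several. Section~\ref{bins}, which is not needed for these results, shows that the bin indices and the decoding order of \cite{xie09} can be kept if desired.

\section{The Single Relay Case}
\label{single}

The channel is memoryless, with finite alphabets and transition law $p(y,y_1|x,x_1)$. The relay's input at any time is a function of its earlier observations. Achievability refers to the average probability of error, and $\log$ is to base 2. Bold letters denote words of length $T$, and $p$ applied to words denotes the product distribution.

Our codes send one message in each of $B$ blocks of length $T$, followed by one closing block. In each message block the relay forms a word $\hat\by_1$. We say that $\hat Y_1$ \emph{can be decoded} if, with probability tending to one as $T\to\infty$, the destination outputs this word in every message block, and the empirical distribution of $(\bx,\bx_1,\by,\by_1,\hat\by_1)$ in the block is arbitrarily close to the prescribed law.

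\begin{theorem}[Xie \cite{xie09}]
\label{th1}
Fix $p(x)p(x_1)p(\hat y_1|y_1,x_1)$. Every rate $R$ satisfying \eqref{rate} is achievable. If \eqref{decodable} holds as well, then $\hat Y_1$ can be decoded together with the message.
\end{theorem}

Let $P$ be a distribution on a finite set, and attach to its elements independent exponential \emph{clocks} $Z(u)$ of mean one. The \emph{winner of the race under $P$} is the $u$ that minimizes $Z(u)/P(u)$, where $z/0=\infty$.

\begin{lemma}
\label{race}
The element $u$ wins with probability $P(u)$. Given that it wins, $Z(u)$ has mean $P(u)$. Given also the value of $Z(u)$, every other clock is stochastically at least an exponential of mean one. Consequently, for $\tilde u\ne u$ and $t\ge0$,
\begin{equation}
\label{pair}
\Pr\{Z(\tilde u)\le tZ(u)\mid u\text{ wins}\}\le tP(u).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $P(u)>0$. Given $Z(u)=z$, the element $u$ wins when $Z(\tilde u)>zP(\tilde u)/P(u)$ for all $\tilde u\ne u$. Hence
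\[
\Pr\{u\text{ wins},\ Z(u)\in dz\}=e^{-z}e^{-z(1-P(u))/P(u)}\,dz=e^{-z/P(u)}\,dz,
\]
which gives the first two claims. Conditioning an exponential to exceed a given level shifts it up by that level, which gives the third. The probability in \eqref{pair} is therefore at most $1-e^{-tz}\le tz$ when $Z(u)=z$, and we average over $z$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th1}]
Put $g=I(X_1;Y)-I(Y_1;\hat Y_1|X_1,Y,X)$, so that \eqref{decodable} says $g>0$. Since $\hat Y_1$ depends on $(X,Y)$ only through $(X_1,Y_1)$, we have
\[
I(Y_1;\hat Y_1|X_1,Y)=I(X;\hat Y_1|X_1,Y)+I(Y_1;\hat Y_1|X_1,Y,X).
\]
Thus \eqref{rate} is the pair of inequalities
\begin{equation}
\label{two}
R<I(X;\hat Y_1,Y|X_1),\qquad R<I(X;Y|X_1)+g.
\end{equation}
If $g\le0$, then $R<I(X;Y|X_1=a)$ for some letter $a$. The relay always sends $a$, and Shannon's coding theorem for the channel $p(y|x,a)$ achieves $R$. So assume $g>0$.

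Let $(X_1',Y')$ be a copy of $(X_1,Y)$, independent of all other variables; it stands for the next block. Define
\[
U=(\hat Y_1,X_1'),\qquad V=(X_1,Y_1),\qquad W=(X_1,Y,Y').
\]
These are what the relay chooses, what the relay knows, and what the destination knows. We have $H(U|V)=H(\hat Y_1|X_1,Y_1)+H(X_1)$ and $H(U|X,W)=H(\hat Y_1|X,X_1,Y)+H(X_1|Y)$. Our hypotheses therefore read
\begin{equation}
\label{three}
R<I(X;U,W),\qquad R<I(X;W)+g,\qquad g=H(U|V)-H(U|X,W)>0.
\end{equation}

\emph{The code.} For each block, draw $\lceil2^{TR}\rceil$ source words $\bx(m)$ from $p(\bx)$, and a clock $Z(\bu)$ for every pair of words $\bu=(\hat\by_1,\bx_1')$. Draw the relay's first input from $p(\bx_1)$. All these draws are independent and known to all nodes. The source sends $\bx(m)$ for the current message $m$, with $m=1$ in the closing block.

At the end of a message block the relay holds $\bv=(\bx_1,\by_1)$. It finds the winner $\bu=(\hat\by_1,\bx_1')$ of the race under $p(\bu|\bv)=p(\hat\by_1|\by_1,\bx_1)p(\bx_1')$, and sends $\bx_1'$ in the next block.

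One block later the destination holds $\bw=(\bx_1,\by,\by')$. It outputs the pair $(\tilde m,\tilde\bu)$ with the largest score
\begin{equation}
\label{score}
\frac{q(\tilde m,\tilde\bu)}{Z(\tilde\bu)},\qquad\text{where}\quad
q(\tilde m,\tilde\bu)=\frac{p(\bx(\tilde m),\tilde\bu|\bw)}{p(\bx(\tilde m))}.
\end{equation}
A correct output supplies the message, the word $\hat\by_1$, and the relay input needed for the next decoding step. By considering the first wrong step, it suffices to bound the error of each step when it uses the true $\bw$.

\emph{The distribution of the signals.} Call the list of all messages, channel inputs, channel outputs and winners the \emph{transcript}. Given the code, the probability of a particular transcript is a product of message and channel probabilities, which do not involve the code, and of indicators. There is one indicator for the first relay input, one for each source word sent, and one for each event ``$\bu$ wins under $p(\cdot|\bv)$.'' These indicators involve separate, independent parts of the code, which has two consequences.
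\begin{itemize}
\item[(a)] Averaging over the code replaces the indicators by $p(\bx_1)$, $p(\bx)$ and, by Lemma~\ref{race}, $p(\bu|\bv)$. So all letters in all blocks are i.i.d.\ with the prescribed law. In each message block, $(\bx,\bu,\bv,\bw)$ consists of $T$ independent copies of $(X,U,V,W)$.
\item[(b)] Given the transcript, the unsent source words still have law $p(\bx)$ and are independent of the clocks. The clocks of each race are conditioned only on its winner.
\end{itemize}

\emph{The probability of error.} Condition on the transcript. Let $(m,\bu)$ be the true pair in a block, and write $\bx=\bx(m)$ and $q=q(m,\bu)>0$. By (b), for $\tilde m\ne m$,
\[
\E\,q(\tilde m,\tilde\bu)=\sum_{\tilde\bx}p(\tilde\bx,\tilde\bu|\bw)=p(\tilde\bu|\bw).
\]
A pair $(\tilde m,\bu)$ reaches the true score with probability at most $\E\,q(\tilde m,\bu)/q$, by Markov's inequality. A pair with $\tilde\bu\ne\bu$ does so with probability at most $p(\bu|\bv)\,\E\,q(\tilde m,\tilde\bu)/q$, by \eqref{pair} with $t=q(\tilde m,\tilde\bu)/q$. Summing over the wrong pairs of each kind gives at most
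\begin{align*}
\tilde m\ne m,\ \tilde\bu=\bu:&\qquad
\alpha_1=2^{TR}\,\frac{p(\bx)}{p(\bx|\bu,\bw)},\\
\tilde m\ne m,\ \tilde\bu\ne\bu:&\qquad
\alpha_2=2^{TR}\,\frac{p(\bx)}{p(\bx|\bw)}\cdot\frac{p(\bu|\bv)}{p(\bu|\bx,\bw)},\\
\tilde m=m,\ \tilde\bu\ne\bu:&\qquad
\alpha_3=\frac{p(\bu|\bv)}{p(\bu|\bx,\bw)}.
\end{align*}
Averaging over the transcript, the probability of an error in any block is at most
\begin{equation}
\label{bound}
B\,\E\min\{1,\alpha_1+\alpha_2+\alpha_3\}.
\end{equation}
By (a) and the law of large numbers, the three quantities $T^{-1}\log\alpha_j$ converge in probability to
\[
R-I(X;U,W),\qquad R-I(X;W)-g,\qquad -g.
\]
All are negative by \eqref{three}, so \eqref{bound} tends to zero.

By (a), the probability that some block has an empirical distribution far from the prescribed law also tends to zero. Fix a realization of the code for which the sum of these two failure probabilities is at most its average. Its rate is at least $RB/(B+1)$, and $B$ is arbitrary.
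\end{IEEEproof}

\section{Extension to Multiple Relays}
\label{multi}

Now let the relays be indexed by $\cN=\{1,\ldots,n\}$. The channel $p(y,y_1,\ldots,y_n|x,x_1,\ldots,x_n)$ is again memoryless with finite alphabets, and each relay acts on its own earlier observations. For $\cS\subseteq\cN$, write $X_\cS=(X_i:i\in\cS)$ and $\cS^c=\cN\setminus\cS$. Fix a distribution $p(x)\prod_ip(x_i)p(\hat y_i|y_i,x_i)$, and set
\begin{align*}
J(\cS)&=I(X;\hat Y_{\cS^c},Y|X_\cN),\\
c(\cS)&=H(\hat Y_\cS|\hat Y_{\cS^c},Y,X,X_\cN)-\sum_{i\in\cS}H(\hat Y_i|Y_i,X_i),\\
g(\cS)&=I(X_\cS;Y|X_{\cS^c})-c(\cS).
\end{align*}
Decodability of a subset $\hat Y_\cD$ of the compressions is defined as for one relay. Both multiple-relay theorems of \cite{xie09} will follow from one statement.

\begin{theorem}
\label{th2}
A rate $R$ is achievable if
\begin{equation}
\label{mrate}
R<J(\cS)+g(\cS)\qquad\text{for all }\cS\subseteq\cN.
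\end{equation}
If also $g(\cS)>0$ for every $\cS$ that meets a given set $\cD\subseteq\cN$, then $\hat Y_\cD$ can be decoded together with the message.
\end{theorem}

The proof begins by selecting the relays worth decoding, an idea used by Wu and Xie \cite{wuxie13}. This step corresponds to the case $g\le0$ above.

\begin{IEEEproof}
Let $\cA$ be a minimizer of $g$ of the largest size, and let $\cM=\cA^c$. Then $g(\cA)\le g(\emptyset)=0$, so $\cD\subseteq\cM$ under the hypothesis on $\cD$. With $(X_\cN',Y')$ an independent copy of $(X_\cN,Y)$, put
\[
U_i=(\hat Y_i,X_i'),\qquad V_i=(X_i,Y_i),\qquad W=(X_\cN,Y,Y').
\]
Since the inputs are independent, $g(\cS)=\sum_{i\in\cS}H(U_i|V_i)-H(U_\cS|U_{\cS^c},X,W)$. For $\cS\subseteq\cM$, the chain rule then gives
\begin{equation}
\label{gamma}
\gamma(\cS):=\sum_{i\in\cS}H(U_i|V_i)-H(U_\cS|U_{\cM\setminus\cS},X,W)=g(\cS\cup\cA)-g(\cA).
\end{equation}
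By the choice of $\cA$, we have $\gamma(\cS)\ge g(\cS\cup\cA)$, and $\gamma(\cS)>0$ when $\cS\ne\emptyset$.

The relays in $\cA$ send i.i.d.\ words drawn in advance as part of the code. The source and the relays in $\cM$ act as in Section~\ref{single}, each relay with its own clocks $Z_i$. The factorization of the transcript's probability now has one indicator per race. So (a) and (b) hold as before, with $U_\cM,V_\cM$ in place of $U,V$, and different races remain independent given the transcript.

The destination maximizes the score
\begin{equation}
\label{mscore}
\frac{p(\bx(\tilde m),\tilde\bu_\cM|\bw)}{p(\bx(\tilde m))}\prod_{i\in\cM}\frac1{Z_i(\tilde\bu_i)+\eta},
\end{equation}
where $\eta$ is the least positive value taken by any of the probabilities $p(\bu_i|\bv_i)$. The term $\eta$ gives the reciprocal of a clock a finite mean, at a logarithmic cost like that of the harmonic weights in \cite{liuli24}:
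\[
\int_0^\infty\frac{e^{-z}}{z+\eta}\,dz\le\kappa:=1+\ln(1+1/\eta)=O(T).
\]
Condition on the transcript. For $\tilde\bu_i\ne\bu_i$, Lemma~\ref{race} yields
\begin{equation}
\label{ratio}
\E\,\frac{Z_i(\bu_i)+\eta}{Z_i(\tilde\bu_i)+\eta}\le\kappa\,\bigl(p(\bu_i|\bv_i)+\eta\bigr)\le2\kappa\,p(\bu_i|\bv_i).
\end{equation}

By Markov's inequality, a candidate is output with probability at most the expected ratio of its score to the true score. Consider the candidates with $\tilde\bu_i\ne\bu_i$ exactly for $i\in\cS$. Apply \eqref{ratio} to each $i\in\cS$, average over $\bx(\tilde m)$ if $\tilde m\ne m$, and sum over the candidates. The totals are at most
\begin{align}
\tilde m=m,\ \cS\ne\emptyset:&\qquad
\rho_\cS=\frac{\prod_{i\in\cS}2\kappa\,p(\bu_i|\bv_i)}{p(\bu_\cS|\bu_{\cM\setminus\cS},\bx,\bw)},\label{m1}\\
\tilde m\ne m:&\qquad
2^{TR}\,\frac{p(\bx)}{p(\bx|\bu_{\cM\setminus\cS},\bw)}\,\rho_\cS,\label{m2}
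\end{align}
where $\rho_\emptyset=1$. By the law of large numbers, their logarithms divided by $T$ converge in probability to
\[
-\gamma(\cS)\qquad\text{and}\qquad R-J(\cS\cup\cA)-\gamma(\cS).
\]
The first limit is negative. So is the second, by \eqref{mrate} for the set $\cS\cup\cA$. The number of sets $\cS$ does not depend on $T$, and the proof ends as for one relay.
\end{IEEEproof}

To compare with \cite{xie09}, write $R(\cS)=\sum_{i\in\cS}R_i$ for a vector of rates $R_i\ge0$. The expression that appears there is, by the chain rule,
\[
I(X;\hat Y_\cN,Y|X_\cN)-H(\hat Y_\cS|\hat Y_{\cS^c},Y,X_\cN)+\sum_{i\in\cS}H(\hat Y_i|Y_i,X_i)=J(\cS)-c(\cS).
\]
Conditions of \cite{xie09} that would read $0<0$ for the empty set are understood for nonempty sets.

\begin{corollary}[Theorem 3.1 of \cite{xie09}]
\label{cor1}
A rate $R$ is achievable if some rate vector satisfies
\begin{align}
R(\cS)&<I(X_\cS;Y|X_{\cS^c})&&\text{for all nonempty }\cS\subseteq\cN,\label{mac}\\
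R&<J(\cS)-c(\cS)+R(\cS)&&\text{for all }\cS\subseteq\cN.\label{xrate}
\end{align}
Moreover, $\hat Y_\cD$ can then be decoded if $c(\cS)<R(\cS)$ for every $\cS$ that meets $\cD$.
\end{corollary}

\begin{IEEEproof}
By \eqref{mac}, $R(\cS)-c(\cS)\le g(\cS)$ for every $\cS$. Apply Theorem~\ref{th2}.
\end{IEEEproof}

\begin{corollary}[Theorem 4.1 of \cite{xie09}]
\label{cor2}
Suppose that some rate vector satisfies, for all $\cS_1\subseteq\cS\subseteq\cN$,
\begin{align*}
R&<J(\cS)-c(\cS)+R(\cS\setminus\cS_1)+I(X_{\cS_1};Y|X_{\cS_1^c}),\\
c(\cS)&<R(\cS\setminus\cS_1)+I(X_{\cS_1};Y|X_{\cS_1^c})\qquad(\cS\ne\emptyset).
\end{align*}
Then $R$ is achievable, and $\hat Y_\cD$ can be decoded for every $\cD\subseteq\cN$.
\end{corollary}

\begin{IEEEproof}
Taking $\cS_1=\cS$ gives \eqref{mrate}, and $g(\cS)>0$ for all nonempty $\cS$. Apply Theorem~\ref{th2} with $\cD=\cN$. The further condition on $\cD$ stated in \cite{xie09} is not needed.
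\end{IEEEproof}

\section{Keeping the Bin Indices}
\label{bins}

In the scheme of \cite{xie09}, every relay forwards a bin index, whether or not its compression is decodable. The destination reads the indices first and then decodes the message jointly with the compressions. The bounds already proved cover this arrangement too.

\begin{theorem}
\label{th3}
Under the hypotheses of Corollary~\ref{cor1}, its conclusions hold for a code in which every relay $i$ compresses according to $p(\hat y_i|y_i,x_i)$ and forwards an index of rate $R_i$, and the destination first decodes these indices from the next block alone.
\end{theorem}

\begin{IEEEproof}
Let $K_i=\lceil2^{TR_i}\rceil$. Relay $i$ races over pairs $\bu_i=(\hat\by_i,s_i)$ with $1\le s_i\le K_i$, under $p(\bu_i|\bv_i)=p(\hat\by_i|\bv_i)/K_i$. In the next block it sends word number $s_i$ of a fresh codebook drawn from $p(\bx_i)$. By the same factorization as before, the letters are i.i.d., and the indices are uniform and independent of each other and of the letters. Property (b) holds, and now covers the unsent relay words as well.

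The destination chooses the indices whose words maximize the likelihood of $\by'$. By Markov's inequality, given the transcript, they are wrong exactly on a set $\cS\ne\emptyset$ with probability at most
\[
2^{TR(\cS)}\,p(\by'|\bx'_{\cS^c})/p(\by'|\bx'_\cN).
\]
This tends to zero in probability by \eqref{mac}. So the relay inputs of every block are known with high probability, without decoding any compression.

The destination then maximizes \eqref{mscore} with $\cM=\cN$ and $\bw=(\bx_\cN,\by,s_\cN)$. Candidates with other indices have score zero. We still have $\kappa=O(T)$, and \eqref{m1} and \eqref{m2} hold unchanged. Their normalized logarithms now converge to
\[
c(\cS)-R(\cS)\qquad\text{and}\qquad R-J(\cS)+c(\cS)-R(\cS).
\]
The second limit is negative for every $\cS$ by \eqref{xrate}, so the message is decoded. A candidate with the right message and a wrong $\hat\by_\cD$ has $\cS\cap\cD\ne\emptyset$, and for such $\cS$ the first limit is negative under the hypothesis on $\cD$. A deterministic code is fixed as before.
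\end{IEEEproof}

For $n=1$ we have $c(\{1\})=I(Y_1;\hat Y_1|X_1,Y,X)$, and taking $R_1$ close to $I(X_1;Y)$ gives Theorem~\ref{th1} with this order of decoding. If $I(X_1;Y)=0$, take $R_1=0$; there is then a single index, which needs no decoding. In this version, as in \cite{xie09}, the relay's rule does not depend on whether \eqref{decodable} holds.

\end{document}
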